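# Over-smoothing or Chaos: Limits of Smoothness Control in Infinitely Wide Random Graph Convolutional Networks on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Baker, Hauck and Wang [arXiv:2410.14604] showed that a bias in the top eigenspace of the message-passing matrix can set the normalized smoothness of graph convolutional network (GCN) features. We ask whether such control can be sustained over many layers while gradients stay stable. We study infinitely wide GCNs with Gaussian weights and no skip connections on the lattice $\mathbb Z^D$, with stationary, nonnegatively correlated Gaussian inputs. Gradients are measured relative to the non-smooth component of the features. We prove three results. (1) For $D\le3$, if the normalized Dirichlet energy averages $\delta$ over $L$ layers, then the mean squared gradient is at least $c(1+L)^{-3}\exp(c\delta^{26}L)$. This holds for all activations, biases and weight variances, even if they change at every layer. (2) For $D\le10$, gradients grow exponentially whenever the network converges to a non-smooth equilibrium. For equilibria of ReLU or leaky ReLU networks, exponential growth holds up to $D=15$. (3) For every $D\ge11$, a polynomial activation has a non-smooth equilibrium whose gradients are bounded and decay at most polynomially. Non-smooth equilibria at the edge of chaos therefore exist exactly when $D\ge11$.

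## 1. Introduction

Consider a graph with augmented normalized adjacency matrix $G$, and let $\mathcal M$ be the eigenspace of $G$ for the eigenvalue $1$. A GCN [2] with the smoothness control term (SCT) of [1] updates its features by

$$
\mathbf H^{l}=\sigma\big(\mathbf W^l\mathbf H^{l-1}G+\mathbf B^l\big),\qquad \mathbf B^l\in\mathbb R^d\otimes\mathcal M. \tag{1}
$$

The projections of the features onto $\mathcal M$ and $\mathcal M^\perp$ are their smooth and non-smooth components. Oono and Suzuki [3] proved that the non-smooth component decays when the weights are small, which is called ***over-smoothing***. Cai and Wang [4] argued that the meaningful quantity is the Dirichlet energy divided by the squared norm of the features. The authors of [1] then showed that, in a single ReLU or leaky ReLU layer, $\mathbf B^l$ moves the normalized smoothness of each channel through an explicit range.

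Control of one layer need not give a usable deep network. In the experiments of [1], a 32-layer GCN with SCT keeps non-smooth features but still loses accuracy, and the authors attribute this to its gradients. Epping et al. [5] found a different way to avoid over-smoothing: a large weight variance, which places a wide random network in a chaotic phase. This raises a question about all such remedies at once. ***Can any choice of activation, bias and scale keep the features of a deep random GCN non-smooth without making it chaotic?***

### 1.1 Our Contribution

We study this question for infinitely wide networks with Gaussian weights on $\mathbb Z^D$, with stationary, nonnegatively correlated Gaussian inputs. The answer depends on $D$.

- The activation, the SCT and the weight variance of a layer act on the non-smooth component only through one power series with nonnegative coefficients. See Section 3.
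- For $D\le3$, which covers sequences, images and volumetric grids, the answer is no. A positive average of the normalized Dirichlet energy forces exponential growth of gradients. The controls may vary arbitrarily with depth, and no convergence is assumed. This is our main theorem; see Section 4.
- For $D\le10$, the answer is no for networks that converge to an equilibrium. See Section 5.1.
- For $D\ge11$, the answer is yes for a suitable polynomial activation and input covariance. So the dimension $10$ is sharp, and no dimension-free impossibility theorem exists. See Section 5.2.

### 1.2 Additional Related Works

The closest work is [5]. It assumes convergence to an equilibrium and locates the chaotic phase by linearizing at the *smooth* state. We estimate gradients along the *non-smooth* trajectory itself. The order–chaos framework comes from fully connected networks [6], where batch normalization is known to cause gradient explosion [7]. In the convolutional networks of [8], the fixed points are those of the fully connected case. A GCN shares its weights across neighbors, so its covariance diffuses in space, and this is why the dimension matters.

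Normalized over-smoothing without control has been proved for linear networks [9, 10] and for nonnegative weights [10]. Skip connections [9] and node-wise noise [11] are remedies outside our class.

Section 5 draws on stable solutions of semilinear elliptic equations. In $\mathbb R^D$, the threshold between $10$ and $11$ goes back to Joseph and Lundgren [12], with Liouville theorems by Farina [13] and by Dupaigne and Farina [14]. Guan [15] proved a Liouville theorem for the pure power equation on graphs. Our equation is a different one: its nonlinearity is a general power series, and its solutions must be covariance functions.

### 1.3 Notation and Organization

**Notation.** Fix a finite symmetric generating set $S\subset\mathbb Z^D\setminus\{0\}$, and join $x$ to $x+s$ for $s\in S$. Then $G$ is convolution with the uniform distribution $g$ on $S\cup\{0\}$. Put

$$q=g*g,\qquad Q=G^2,\qquad \mathcal L=I-Q .$$

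We write $\mathbf 1_0$ for the indicator of the origin and $\langle f,f'\rangle=\sum_xf(x)f'(x)$. Products of functions are pointwise. Unless stated otherwise, constants $c,C>0$ depend only on $S$ and may change between occurrences.

**Organization.** Section 2 defines the model, and Section 3 reduces it to a recursion. Sections 4 and 5 state the main results. All proofs are in the appendices.

## 2. Preliminaries and Existing Results

Let $\mathcal P$ be the cone of nonnegative, positive definite functions on $\mathbb Z^D$. Every $f\in\mathcal P$ is even, satisfies $f\le f(0)$, and is the Fourier transform of a finite positive measure. The cone is closed under products, pointwise limits and $Q$. We have $\hat q=\hat g^2\in[0,1]$, and the local central limit theorem gives

$$
q^{*m}(0)\ge c(1+m)^{-D/2}. \tag{2}
$$

### 2.1 The Infinitely Wide Network

When $\mathbf W^l$ has independent $N(0,\sigma_{w,l}^2/d)$ entries and $d\to\infty$, the channels of the pre-activations become independent Gaussian fields [5, 16]. We take this limit as our definition, and all results are statements about it.

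A channel of the pre-activation at layer $l$ is $\xi_l+\zeta_l(x)$. The smooth component $\xi_l$ is constant in $x$. The non-smooth component $\zeta_l$ is an independent centered stationary Gaussian field with covariance $v_lu_l$, where $u_l(0)=1$. We assume that $u_0\in\mathcal P$ vanishes at infinity. Independent inputs correspond to $u_0=\mathbf 1_0$.

The SCT adds a constant $\alpha_l$ to the channel, so the output is

$$
H_l(x)=\phi_l\big(\zeta_l(x)/\sqrt{v_l}\big),\qquad \phi_l(z)=\sigma(\sqrt{v_l}\,z+\xi_l+\alpha_l).
$$

More generally, we allow $\phi_l$ to be **any** random, locally absolutely continuous function that is independent of $\zeta_l$. We require only that it is not almost surely constant and that $\mathbb E[\phi_l(Z)^2+\phi_l'(Z)^2]<\infty$ for $Z\sim N(0,1)$. This includes random biases, an SCT computed from pooled features, and centering and rescaling as in PairNorm [17].

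The smooth component of $H_l$ is its spatial mean $\mathbb E[H_l(x)\mid\phi_l]$. The next field $\zeta_{l+1}$ has the covariance of $\sigma_{w,l+1}G\big(H_l-\mathbb E[H_l\mid\phi_l]\big)$.

### 2.2 Smoothness and Gradient Notions

**Normalized Dirichlet energy.** Applying the notion of [4] to the non-smooth component gives

$$
\mathcal E_l=\frac{\mathbb E\big[\zeta_l(0)\,((I-G)\zeta_l)(0)\big]}{\mathbb E\,\zeta_l(0)^2}=1-(Gu_l)(0)\in[0,1].
$$

**Normalized gradient.** Perturb the input by infinitesimal white noise, which leaves pooled quantities unchanged. The response $\dot\zeta_l$ is a centered stationary Gaussian field independent of $(\zeta_l,\phi_l)$. Write its covariance as $v_lj_l$, with $j_0=\mathbf 1_0$. By the chain rule, $\dot\zeta_{l+1}$ has the covariance of $\sigma_{w,l+1}G\big(\phi_l'(\zeta_l/\sqrt{v_l})\,\dot\zeta_l/\sqrt{v_l}\big)$. Define

$$
\Gamma_l=j_l(0).
$$

This is the mean squared gradient of one output with respect to all inputs, multiplied by $v_0/v_l$. If $\Gamma_L$ is exponentially large, then either the gradients explode or the non-smooth features vanish. Rescaling the output cannot repair both.

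### 2.3 An Existing Result on the Lane–Emden Equation

**Proposition 2.1** ([12, 18, 19])**.** *Let $D\ge11$, $p>\frac{D+2}{D-2}$, $\theta=\frac2{p-1}$ and $\mu=\theta(D-2-\theta)$. Suppose $p\mu<(D-2)^2/4$. Then the radial solution of $-\Delta U=U^p$ on $\mathbb R^D$ with $U(0)=1$ satisfies*

$$
0<U<U_\infty:=\mu^{1/(p-1)}|x|^{-\theta},\qquad U_\infty-U=O(|x|^{-\gamma_-})\ \text{ as }|x|\to\infty,
$$

*where $\gamma_-$ is the smaller root of $\gamma(D-2-\gamma)=p\mu$.*

## 3. Effects of Activation Functions and SCT: A Scalar Characterization

Call $F(z)=\sum_{k\ge1}a_kz^k$ *admissible* if $a_k\ge0$, $F\not\equiv0$ and $F'(1)<\infty$. The next statement follows from the Hermite description of wide networks in [20].

**Proposition 3.1.** *For every network of Section 2.1, we have $u_l\in\mathcal P$, and there are admissible functions $F_l$ such that*

$$
u_{l+1}=QF_l(u_l),\qquad j_{l+1}=Q\big(F_l'(u_l)\,j_l\big),\qquad u_l(0)=1. \tag{3}
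$$

*Conversely, every such recursion is realized by a network. For ReLU or leaky ReLU with any SCT, the quadratic coefficient of $F_l$ is positive.*

Thus every method of smoothness control in our class is a rule for choosing the $F_l$. The results below allow all such rules.

## 4. How Non-smooth Features Amplify Gradients

The following quantity measures how nonlinear layer $s$ is:

$$\beta_s=F_s'(1)/F_s(1)-1\ge0 .$$

It vanishes exactly when $F_s$ is linear.

**Proposition 4.1.** *In every dimension, the following hold.*

*(a) For $0\le s\le t$, we have $\Gamma_t\ge c(1+t-s)^{-D/2}\,\Gamma_s$.*

*(b) For $0\le r<t$, we have $\exp\big(\sum_{s=r}^{t-1}\beta_s\big)\ge c\,\mathcal E_t\,(t-r)^{9/10}$.*

*(c) For $1\le r<t$, we have*

$$
\Gamma_t\ \ge\ c\,\mathcal E_t\,(t-r)^{9/10}\sum_{s=0}^{r-1}\frac{\beta_s\,\Gamma_s}{(1+t-s)^{D/2}} .
$$

Part (b) says that non-smoothness must be renewed by nonlinear layers. Part (c) feeds each such layer back into the gradient. If the energy stays positive, a window of length $\tau$ contributes a factor of order $\tau^{9/10}\cdot\tau\cdot\tau^{-D/2}$. For $D\le3$ this factor is large, and it compounds.

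**Theorem 4.2** (Over-smoothing or chaos)**.** *Let $D\le3$. For every network of Section 2.1 and every $L\ge1$,*

$$
\Gamma_L\ \ge\ \frac{c}{(1+L)^{3}}\exp\big(c\,\delta^{26}L\big),\qquad\text{where }\ \delta=\frac1L\sum_{l=1}^L\mathcal E_l .
$$

*The constant $c$ depends only on $S$.*

**Corollary 4.3.** *Let $D\le3$. If $\log\Gamma_L=o(L)$, then $\frac1L\sum_{l=1}^L\mathcal E_l\to0$. If $\Gamma_L$ grows at most polynomially, this average is $O\big((\log L/L)^{1/26}\big)$.*

**Remark 4.4.** One may prefer to normalize by the full second moment, as in [4]. This multiplies both $\mathcal E_l$ and $\Gamma_l$ by $v_l/(v_l+\mathbb E\xi_l^2)\le1$. Suppose the energy so normalized is at least $\delta$ in every layer. Then $\mathcal E_l\ge\delta$, and the multiplier is at least $\delta$. The bound of Theorem 4.2 therefore holds for the fully normalized gradient, with an extra factor $\delta$.

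## 5. Controlling Smoothness at Equilibrium: The Critical Dimension

An *equilibrium* is a pair $(u,F)$ with $F$ admissible, $u\in\mathcal P$, $u(0)=1$ and $u=QF(u)$. It is *non-smooth* if $(Gu)(0)<1$, or equivalently $u\not\equiv1$. Its gradient operator and growth rate are

$$
Tf=Q\big(F'(u)f\big),\qquad \chi=\sup_{m\ge1}\big((T^m\mathbf 1_0)(0)\big)^{1/m}.
$$

By supermultiplicativity, the supremum is also the limit.

### 5.1 Low Dimensions

**Theorem 5.1.** *Let $(u,F)$ be a non-smooth equilibrium. Suppose that $D\le10$, or that $D\le15$ and the quadratic coefficient of $F$ is positive. Then $\chi>1$. Moreover, if a network satisfies $u_l\to u$ pointwise and $F_l\to F$ coefficientwise, then*

$$\liminf_{L\to\infty}\frac1L\log\Gamma_L\ge\log\chi>0 .$$

By Proposition 3.1, the range $D\le15$ applies to every equilibrium of a ReLU or leaky ReLU layer with any SCT.

### 5.2 High Dimensions

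**Theorem 5.2.** *Let $D\ge11$. There are $\varepsilon>0$ and a non-smooth equilibrium $(u,F)$, with $F(z)=z+\varepsilon z^9$ and $u$ vanishing at infinity, for which the network with $u_l=u$ and $F_l=F$ satisfies*

$$
c(1+L)^{-D/2}\le\Gamma_L\le1\qquad\text{for all }L .
$$

This network has no bias, and its activation is $z+\sqrt{\varepsilon/9!}\,\mathrm{He}_9(z)$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. Its Dirichlet energy is the same positive number in every layer, so Theorem 4.2 is false for $D\ge11$.

**Corollary 5.3.** *A non-smooth equilibrium with $\chi\le1$ exists on $\mathbb Z^D$ if and only if $D\ge11$.*

## 6. Concluding Remarks

For infinitely wide random GCNs on lattices of dimension at most three, no choice of activation, SCT and weight variance avoids both over-smoothing and chaos. At equilibrium, this obstruction holds through dimension ten and then disappears.

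Several questions remain. For $4\le D\le10$, we have not treated networks that fail to converge. The exponent $26$ is not optimized. The example in Theorem 5.2 uses inputs with long-range correlations, and we do not know whether ReLU or independent inputs admit a similar example. Finite width, irregular graphs and trained weights are outside our results.

## Appendix A. Proofs in Section 3

**Proof of Proposition 3.1.** Expand $\phi_l=\sum_{k\ge0}\phi_{l,k}\mathrm{He}_k/\sqrt{k!}$. The smooth component of $H_l$ is $\phi_{l,0}$. For standard Gaussians $Z,Z'$ with correlation $z$, Mehler's formula gives

$$
\mathbb E\big[(\phi_l(Z)-\phi_{l,0})(\phi_l(Z')-\phi_{l,0})\big]=\sum_{k\ge1}\mathbb E[\phi_{l,k}^2]\,z^k .
$$

The derivative of this series is $\mathbb E[\phi_l'(Z)\phi_l'(Z')]$. Applying $G$ to a stationary field applies $Q$ to its covariance. Hence (3) holds with $a_{l,k}=\sigma_{w,l+1}^2\mathbb E[\phi_{l,k}^2]/v_{l+1}$, and $u_l\in\mathcal P$ by induction.

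For the converse, take $v_0=\sigma_{w,l}=1$ and $\phi_l=\sum_k\sqrt{a_{l,k}/k!}\,\mathrm{He}_k$.

For ReLU or leaky ReLU, $\phi_l''$ is a positive point mass. Its Gaussian integral is $\sqrt2\,\phi_{l,2}$, which is therefore positive. ∎

## Appendix B. Proofs in Section 4

Fix $t$. Define the backward gradient covariances and their pairings with the features by

$$
k_t=\mathbf 1_0,\qquad k_s=F_s'(u_s)\,Qk_{s+1},\qquad n_s=\langle k_s,u_s\rangle\qquad(0\le s\le t).
$$

Each $k_s\in\mathcal P$ is finitely supported, and $\Gamma_t=\langle k_s,j_s\rangle$. By (3),

$$
n_{s+1}=\langle Qk_{s+1},F_s(u_s)\rangle,\qquad n_s=\langle Qk_{s+1},u_sF_s'(u_s)\rangle. \tag{4}
$$

The ratio $zF_s'(z)/F_s(z)$ is at least $1$ and is nondecreasing on $(0,1]$. Therefore

$$
1=n_t\le n_{s+1}\le n_s\le(1+\beta_s)\,n_{s+1}. \tag{5}
$$

### B.1 Gradients Spread at Most Diffusively

The first lemma uses the exponential weights of Davies [21].

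**Lemma B.1.** *Let $M_1,\dots,M_m\in\mathcal P$ and $k=M_mQ(\cdots M_2Q(M_1Q\mathbf 1_0))$. Then*

$$k(0)\ge c(1+m)^{-D/2}\sum_xk(x).$$

*Proof.* Assume $m\ge1$. Fix a coordinate $i$, and put $\lambda=m^{-1/2}$ and $e(x)=\exp(\lambda x_i)$. The function $ek$ is given by the same formula as $k$, with $q$ replaced by $eq=(eg)*(eg)$.

Since $g$ is even, $\widehat{eg}$ has real part $\hat g+O(\lambda^2)$ and imaginary part $O(\lambda)$. Hence $|\widehat{eq}|\le\hat q+C\lambda^2$.

Let $k^\sharp$ be given by the formula for $k$ with $Q$ replaced by $Q+C\lambda^2I$. In Fourier space, multiplication by each $M_j$ is convolution with a positive measure. Induction therefore gives $|\widehat{ek}|\le\widehat{k^\sharp}$, and at frequency zero this reads $\sum ek\le\sum k^\sharp$.

In physical space, all factors are nonnegative and $I\le Q/q(0)$ entrywise. Thus $k^\sharp\le(1+C\lambda^2)^mk\le Ck$, and so

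$$\sum_x\exp(x_i/\sqrt m)\,k(x)\le C\sum_xk(x).$$

As $k$ is even, half of its mass lies in a cube of side $C\sqrt m$. Finally, $k\le k(0)$ because $k\in\mathcal P$. ∎

### B.2 Dirichlet Energy Forces a Gain

**Lemma B.2.** *Let $\pi,u\in\mathcal P$, with $\pi$ finitely supported. For $m\ge0$,*

$$
\langle Q^m\pi,\mathcal Lu\rangle\le\eta_m\langle Q^m\pi,u\rangle,\qquad \eta_m=\frac{C\log(m+2)}{m+1}.
$$

*Proof.* Put $A(m)=\langle Q^m\pi,u\rangle$. By positive definiteness, $A(m)$ is the integral of $\hat q^{\,m}$ against a positive measure. Hence $A$ is log-convex, and we may assume $A(0)>0$. By nonnegativity, $A(m)\ge q^{*m}(0)A(0)$. These two facts and (2) give

$$
\frac{A(m+1)}{A(m)}\ge\Big(\frac{A(m+1)}{A(0)}\Big)^{1/(m+1)}\ge e^{-\eta_m}\ge1-\eta_m .
$$

The left side of the claim is $A(m)-A(m+1)$. ∎

**Lemma B.3.** *For $1\le\tau\le t$, we have $n_{t-\tau}\ge c\,\mathcal E_t\,\tau/\log^2(\tau+2)\ge c\,\mathcal E_t\,\tau^{9/10}$.*

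*Proof.* Convexity gives $\mathcal LF_s(u_s)\le F_s'(u_s)\mathcal Lu_s$ pointwise. Hence

$$
\langle k_{s+1},\mathcal Lu_{s+1}\rangle=\langle Qk_{s+1},\mathcal LF_s(u_s)\rangle\le\langle k_s,\mathcal Lu_s\rangle .
$$

Since $q\ge g(0)g$ and $u_t\le1$, it follows that

$$
g(0)\,\mathcal E_t\le(\mathcal Lu_t)(0)\le\langle k_s,\mathcal Lu_s\rangle\qquad\text{for all }s\le t. \tag{6}
$$

Write $F_s(z)=a_{s,1}z+N_s(z)$. Put $\pi_t=\mathbf 1_0$ and $\pi_r=N_r'(u_r)Qk_{r+1}\in\mathcal P$ for $r<t$. Let $A_{s,r}=a_{s,1}\cdots a_{r-1,1}$, with $A_{s,s}=1$. Iterating the recursions for $k$ and $u$ gives

$$
k_s=\sum_{r=s}^tA_{s,r}Q^{r-s}\pi_r,\qquad u_r\ge A_{s,r}Q^{r-s}u_s .
$$

Lemma B.2 now yields

$$
\langle k_s,\mathcal Lu_s\rangle\le\sum_{r=s}^t\eta_{r-s}A_{s,r}\langle\pi_r,Q^{r-s}u_s\rangle\le\sum_{r=s}^t\eta_{r-s}\langle\pi_r,u_r\rangle. \tag{7}
$$

Every term of $N_r$ has degree at least two, so $zN_r'\le2(zF_r'-F_r)$. By (4), $\langle\pi_r,u_r\rangle\le2(n_r-n_{r+1})$ for $r<t$. Also $\langle\pi_t,u_t\rangle=1$. Summing (6) and (7) over $t-\tau\le s\le t$ gives

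$$
(\tau+1)g(0)\mathcal E_t\le\Big(\sum_{m=0}^\tau\eta_m\Big)\big(2n_{t-\tau}-1\big)\le C\log^2(\tau+2)\,n_{t-\tau}. \qquad∎
$$

### B.3 Proof of Proposition 4.1

(a) We have $\Gamma_t\ge k_s(0)\Gamma_s$ and $\sum k_s\ge n_s\ge1$. Apply Lemma B.1 to $k_s$.

(b) Combine (5) with Lemma B.3.

(c) Put $\bar F_s(z)=F_s(z)/z$ and $X_s=F_s'-\bar F_s$. Both have nonnegative coefficients. Since $1=(QF_s(u_s))(0)\le F_s(1)$, we have $X_s(1)=\beta_sF_s(1)\ge\beta_s$.

Define $\tilde k_r=k_r$ and $\tilde k_s=\bar F_s(u_s)Q\tilde k_{s+1}$ for $s<r$. By (3),

$$
\langle\tilde k_{s+1},u_{s+1}\rangle=\langle\tilde k_s,u_s\rangle,\qquad
\langle\tilde k_{s+1},j_{s+1}\rangle=\langle\tilde k_s,j_s\rangle+\langle Q\tilde k_{s+1},X_s(u_s)j_s\rangle .
$$

The first identity gives $\sum Q\tilde k_{s+1}=\sum\tilde k_{s+1}\ge n_r$. Lemma B.1, with last multiplier $1$, then gives

$$(Q\tilde k_{s+1})(0)\ge c(1+t-s)^{-D/2}n_r .$$

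Sum the second identity over $s<r$, and keep only the contribution of the origin:

$$
\Gamma_t=\langle\tilde k_r,j_r\rangle\ge c\,n_r\sum_{s<r}\frac{\beta_s\Gamma_s}{(1+t-s)^{D/2}} .
$$

Lemma B.3 completes the proof. ∎

### B.4 Proof of Theorem 4.2

If $\delta=0$, use Proposition 4.1(a). Otherwise, call $t\in\{1,\dots,L\}$ *good* if $\mathcal E_t\ge\delta/2$. At least $\delta L/2$ layers are good. Set

$$
\tau_0=\lceil C_1\delta^{-2}\rceil,\qquad B=\lceil8\tau_0/\delta\rceil,\qquad K=\lceil C_2\delta^{-22}\rceil .
$$

By Proposition 4.1(b), we can fix $C_1$ so that $\sum_{s=t-\tau_0}^{t-1}\beta_s\ge1$ for every good $t\ge\tau_0$. We fix $C_2$ below.

We have $\delta/(BK)\ge c\delta^{26}$. If $\delta L<24BK$, then $\delta^{26}L$ is bounded and the theorem follows from Proposition 4.1(a). So assume $\delta L\ge24BK$.

*Cells.* Split $\{1,\dots,L\}$ into consecutive cells of length $B$, the last possibly shorter. Call a cell *active* if it has more than $\tau_0$ good layers. Inactive cells contain at most $2\tau_0L/B\le\delta L/4$ good layers. Hence at least $\delta L/(4B)$ cells are active.

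Let $t_{\mathcal C}$ be the first good layer of an active cell $\mathcal C$. The last good layer of $\mathcal C$ is at least $t_{\mathcal C}+\tau_0$. So the $\beta_s$ with $s\in\mathcal C$ and $s\ge t_{\mathcal C}$ sum to at least $1$. Proposition 4.1(a) gives

$$
\sum_{s\in\mathcal C}\beta_s\Gamma_s\ge cB^{-3/2}\,\Gamma_{t_{\mathcal C}}. \tag{8}
$$

*Batches.* Group the active cells, in order, into batches of $K$, and discard an incomplete last batch. Keep the odd-numbered batches $\mathcal B_1,\dots,\mathcal B_J$. Then

$$
J-1\ge\frac{\delta L}{8BK}-\frac32\ge\frac{\delta L}{16BK}.
$$

Let $y_i=\min_{\mathcal C\in\mathcal B_i}\Gamma_{t_{\mathcal C}}$. Let $m_i$ be the number of layers from the start of $\mathcal B_i$ to the end of $\mathcal B_{i+1}$. Since $\sum_im_i\le2L$, the geometric mean of the $m_i$ is at most $32BK/\delta$.

Apply Proposition 4.1(c) with $t=t_{\mathcal C}$ for $\mathcal C\in\mathcal B_{i+1}$, and with $r$ the first layer after $\mathcal B_i$. The skipped batch ensures $t-r\ge KB$. Using (8) for each of the $K$ cells of $\mathcal B_i$, we get

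$$
y_{i+1}\ge c\,\delta\,(KB)^{9/10}\,m_i^{-3/2}\,KB^{-3/2}\,y_i .
$$

The geometric mean of these factors is at least

$$c\,\delta^{5/2}K^{2/5}B^{-21/10}\ge c\,\delta^{44/5}K^{2/5}\ge c\,C_2^{2/5},$$

where $c$ does not depend on $C_2$. Fix $C_2$ so that this is at least $e$. Then $y_J\ge e^{J-1}y_1$.

Finally, Proposition 4.1(a) gives $y_1\ge c(1+L)^{-3/2}$ and $\Gamma_L\ge c(1+L)^{-3/2}y_J$. This proves the theorem. Corollary 4.3 follows by taking logarithms. ∎

## Appendix C. Proofs in Section 5

In this appendix, constants may also depend on the equilibrium or on the functions being constructed. They never depend on the cutoff radius $\rho$ in C.1 or on the mesh size $h$ in C.2.

### C.1 Proof of Theorem 5.1

Suppose $\chi\le1$. Irreducibility of $Q$ gives $u>0$, so $V=F'(u)$ is positive and bounded. The matrix $\Sigma=V^{1/2}QV^{1/2}$ is symmetric, nonnegative and irreducible, and $\Sigma^m(0,0)=T^m(0,0)$. The spectral theorem therefore gives $\|\Sigma\|_{\ell^2\to\ell^2}=\chi\le1$.

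It follows that $T^m=QV^{1/2}\Sigma^{m-1}V^{1/2}$ has $\ell^2$ norm at most $F'(1)$. Since $T$ has finite range, $T^mf$ grows at most polynomially in $m$ for bounded $f$. Consequently,

$$
\text{no bounded }f\ge0,\ f\not\equiv0,\text{ satisfies }Tf\ge\lambda f\text{ with }\lambda>1. \tag{9}
$$

**Step 1: Removing the infimum.** Let $u_*=\inf u<1$ and $z=u-u_*$. Write

$$
y=F(u)-F(u_*)=az+N(z),\qquad a=F'(u_*).
$$

Here $N$ has nonnegative coefficients and no terms of degree below two.

The equation $u=QF(u)$ gives $b:=u_*-F(u_*)\ge0$ and $Qy=z+b$. Convexity gives $Vz\ge y$, so $Tz\ge z+b\ge(1+b)z$. By (9), $b=0$. Thus $Qy=z$, and $z>0$ by irreducibility. Also $T1\ge a$, so $a\le1$.

If $N\equiv0$, then $z=aQz$. As $z$ attains its maximum at the origin, $z$ must be a positive constant. This contradicts $\inf z=0$.

Let $p\ge2$ be the lowest degree of $N$. If the quadratic coefficient of $F$ is positive, then $p=2$.

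**Step 2: The case $a<1$.** Put $r=y/z\le V$. For small $z_0>0$, we have $r\le(1+a)/2<1$ wherever $z\le z_0$. Elsewhere,

$$V\ge r+N(z)/z\ge(1+c)r,\qquad r\le F'(1).$$

So for small $\epsilon>0$ there is $\lambda>1$ with $\lambda r^{1+\epsilon}\le V$ everywhere. Jensen's inequality gives

$$
Tz^{1+\epsilon}\ge\lambda Qy^{1+\epsilon}\ge\lambda z^{1+\epsilon},
$$

which contradicts (9).

**Step 3: A test function for $a=1$.** Define $R$ on $[0,y(0)]$ by $R(z+N(z))=N(z)$. Then $R'=N'/(1+N')$ is increasing, and $\mathcal Ly=R(y)$. Since $R'(y)=1-1/V$, the bound $\|\Sigma\|\le1$ gives

$$
\sum_xR'(y)f^2\le\langle f,\mathcal Lf\rangle\qquad(f\in\ell^2). \tag{10}
$$

We join Farina's power test function [13] to the nonlinearity itself, used as a test function in the manner of [22]. Take $\kappa=2p-1$ if $p>2$, and $\kappa=33/10$ if $p=2$. In both cases $\kappa^2<p(2\kappa-1)$, and our hypothesis on $D$ gives

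$$
D<2+\frac{4\kappa}{p-1}. \tag{11}
$$

Let $\psi(y)=y^\kappa$ for $y\le y_0$ and $\psi=c_0R$ for $y\ge y_0$, with $c_0$ chosen for continuity. Put

$$\Psi(y)=\int_0^y\psi'^2,\qquad \Theta=R'\psi^2/R-\Psi .$$

As $y\to0$, we have $\Theta=\big(p-\frac{\kappa^2}{2\kappa-1}+o(1)\big)y^{2\kappa-1}$. Fix $y_0$ so small that $\Theta\ge cy^{2\kappa-1}$ on $(0,y_0]$. For $y\ge y_0$, monotonicity of $R'$ gives

$$\int_{y_0}^yR'^2\le R'(y)R(y)-R'(y_0)R(y_0),$$

and so $\Theta(y)\ge\Theta(y_0)$. On the whole range we obtain

$$
R'\psi^2-\Psi R\ge c\,y^{2\kappa+p-1}. \tag{12}
$$

Moreover, $\psi\asymp y^\kappa$, $\psi'\asymp y^{\kappa-1}$, $\Psi\asymp y^{2\kappa-1}$ and $R\asymp y^p$.

**Step 4: Cutting off.** Let $\eta(x)=(1+|x|/\rho)^{-D}$ with $\rho\ge1$. For a pair $x,x'$ with $q(x-x')>0$, write $\nabla f=f(x)-f(x')$. Let $y_*$ be the larger of the two values of $y$, and let $\overline{\eta^2}$ be the mean of the two values of $\eta^2$. Then $|\nabla\eta|\le C\eta(x)/(\rho+|x|)$, and

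$$
(\nabla\psi)^2\le\nabla y\,\nabla\Psi,\qquad c\,y_*^{2\kappa-2}(\nabla y)^2\le\nabla y\,\nabla\Psi .
$$

The product rule and Young's inequality give, for $0<\epsilon<1$,

$$
\begin{aligned}
(\nabla(\psi\eta))^2&\le(1+\epsilon)\,\overline{\eta^2}\,\nabla y\,\nabla\Psi+C_\epsilon y_*^{2\kappa}(\nabla\eta)^2,\\
\nabla y\,\nabla(\eta^2\Psi)&\ge(1-\epsilon)\,\overline{\eta^2}\,\nabla y\,\nabla\Psi-C_\epsilon y_*^{2\kappa}(\nabla\eta)^2 .
\end{aligned}
$$

Sum over pairs with weights $q(x-x')/2$. Using (10) with $f=\psi\eta$, and $\mathcal Ly=R(y)$, we find

$$
\sum\eta^2R'\psi^2\le\frac{1+\epsilon}{1-\epsilon}\sum\eta^2\Psi R+C_\epsilon\sum\frac{\eta^2y^{2\kappa}}{(\rho+|x|)^2}.
$$

For small $\epsilon$, (12) gives $\sum\eta^2y^{2\kappa+p-1}\le C\sum\eta^2y^{2\kappa}(\rho+|x|)^{-2}$. Hölder's inequality then gives

$$
\sum\eta^2y^{2\kappa+p-1}\le C\sum\eta^2(\rho+|x|)^{-2-4\kappa/(p-1)}\le C\rho^{\,D-2-4\kappa/(p-1)} .
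$$

By (11), the right side tends to zero as $\rho\to\infty$. This forces $y\equiv0$, a contradiction. Hence $\chi>1$.

**Step 5: Convergent networks.** All terms in (3) are nonnegative. For fixed $m$, Fatou's lemma gives

$$\liminf_{l\to\infty}\Gamma_{l+m}/\Gamma_l\ge(T^m\mathbf 1_0)(0).$$

Multiply these inequalities along each residue class modulo $m$, and then take the supremum over $m$. ∎

### C.2 Proof of Theorem 5.2

Take $p=9$, $\theta=1/4$ and $\gamma=\theta+4$. Since $p\mu=(\theta+2)(D-2-\theta)$,

$$
\gamma(D-2-\gamma)-p\mu=2D-20-6\theta>0. \tag{13}
$$

In particular, $p\mu<(D-2)^2/4$ and Proposition 2.1 applies. We have $\gamma_->\theta+2$, because $(\theta+2)(D-4-\theta)<p\mu$ and $\theta+2<(D-2)/2$.

Write $\langle x\rangle=1+|x|$. Say that $f$ has *order* $-\beta$ if $|\partial^\nu f|\le C_\nu\langle x\rangle^{-\beta-|\nu|}$ for all $\nu$. Interior elliptic estimates on balls of radius $|x|/2$ show that $U$ has order $-\theta$. They also show that $U-U_\infty$ has order $-\theta-2$ on $|x|\ge1$.

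**Step 1: $U$ is positive definite.** Write $U(x)=f(|x|^2)$. Integrating the radial equation gives

$$
f'(s)=-\frac14\int_0^1t^{D/2-1}f(st)^p\,dt .
$$

Since $p$ is an integer, induction gives $(-1)^kf^{(k)}\ge0$ for all $k$. By Bernstein's theorem, $U$ is a mixture of Gaussians, so $\hat U\ge0$.

For $0<\beta<D$, the Fourier transform of a function of order $-\beta$ is $O(|\omega|^{\beta-D})$, by a dyadic decomposition. Consequently,

$$
\hat U(\omega)=c|\omega|^{\theta-D}+O(|\omega|^{\theta+2-D})\qquad(\omega\to0),\quad c>0. \tag{14}
$$

**Step 2: An approximate equilibrium.** Choose a linear map $\Lambda$ such that the image of $q$ has covariance $2I$. For small $h>0$, put $Q_hf(x)=\sum_yq(y)f(x+h\Lambda y)$. For $f$ of order $-\beta$, Taylor's formula gives

$$
Q_hf=f+h^2\Delta f+h^4Pf+O(h^6\langle x\rangle^{-\beta-6}),
$$

where $P$ is a homogeneous differential operator of order four with constant coefficients. Define the residual

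$$
\mathcal R(f)=h^{-2}\big(Q_h(f+h^2f^p)-f\big).
$$

We first cancel its leading term at infinity. The function $PU_\infty+\Delta(U_\infty^p)$ equals $|x|^{-\theta-4}$ times a sum of spherical harmonics $Y_k$ of degrees $k=0,2,4$. Also,

$$
(\Delta+p\mu|x|^{-2})\big(|x|^{-\theta-2}Y_k\big)=\big(\tfrac92-k(k+D-2)\big)|x|^{-\theta-4}Y_k ,
$$

and the coefficient never vanishes. So there is an even function $Z_\infty$, homogeneous of degree $-\theta-2$ and smooth away from $0$, with

$$
(\Delta+p\mu|x|^{-2})Z_\infty+PU_\infty+\Delta(U_\infty^p)=0. \tag{15}
$$

Obtain $Z$ by multiplying $\hat Z_\infty$ by a smooth even cutoff that equals $1$ near $0$ and has small support. Then $Z$ is real, even and of order $-\theta-2$. The difference $Z-Z_\infty$ and its derivatives decay rapidly at infinity.

Put $U_h=U+h^2Z$. Since $|\hat Z|\le C|\omega|^{\theta+2-D}$, Step 1 and (14) show that $U_h$ is positive definite for small $h$. Using $\Delta U+U^p=0$ and $p\theta=\theta+2$, we compute

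$$
\mathcal R(U_h)=h^2\big[\Delta Z+pU^{p-1}Z+PU+\Delta(U^p)\big]+O(h^4\langle x\rangle^{-\theta-6}).
$$

For $|x|\ge1$, replacing $(U,Z)$ by $(U_\infty,Z_\infty)$ changes the bracket by $O(|x|^{-\theta-6})$. By (15),

$$
|\mathcal R(U_h)|\le Ch^2\langle x\rangle^{-\gamma-2}. \tag{16}
$$

**Step 3: Barriers.** Let $w=(\rho_0^2+|x|^2)^{-\gamma/2}$. Direct calculation gives

$$-\Delta w\ge\frac{\gamma(D-2-\gamma)}{\rho_0^2+|x|^2}\,w .$$

Since $U\le\min(1,U_\infty)$, we have $pU^{p-1}(\rho_0^2+|x|^2)\le p\rho_0^2+p\mu$. By (13), we can fix $\rho_0>0$ so small that

$$
\Delta w+pU^{p-1}w\le-c\langle x\rangle^{-\gamma-2}. \tag{17}
$$

For $|\lambda|\le1$, Taylor's formula and $w\le CU$ give

$$
\mathcal R(U_h+\lambda w)=\mathcal R(U_h)+\lambda(\Delta w+pU^{p-1}w)+O\big(|\lambda|(h^2+|\lambda|)\langle x\rangle^{-\gamma-2}\big).
$$

Put $U^\pm=U_h\pm Mh^2w$. Choose $M$ large and then $h$ small. By (16) and (17),

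$$\mathcal R(U^+)\le0\le\mathcal R(U^-),\qquad U^-\ge U/2>0 .$$

**Step 4: An exact equilibrium.** Regard a function $f$ on $\mathbb R^D$ as the function $x\mapsto f(h\Lambda x)$ on $\mathbb Z^D$, so that $Q_h$ becomes $Q$. The set

$$
\mathcal K=\{f\in\mathcal P:\ U^-\le f\le U^+\}
$$

contains $U_h$. It is convex and compact under pointwise convergence.

The map $f\mapsto Q(f+h^2f^p)$ is continuous, preserves $\mathcal P$, and is monotone on nonnegative functions. By Step 3, it maps $\mathcal K$ into itself. The Schauder–Tychonoff theorem gives a fixed point $v\in\mathcal K$.

Set $u=v/v(0)$ and $\varepsilon=h^2v(0)^8$. Then $(u,\ z+\varepsilon z^9)$ is an equilibrium. It is non-smooth because $u$ vanishes at infinity.

**Step 5: The gradient.** We have $F'(u)=1+h^2pv^{p-1}\le1+h^2p(U^+)^{p-1}$. Taylor's formula and (17) give, for small $h$,

$$
h^{-2}(Tw-w)\le\Delta w+pU^{p-1}w+O(h^2\langle x\rangle^{-\gamma-2})\le0 .
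$$

Since $\mathbf 1_0\le w/w(0)$, it follows that $\Gamma_L=(T^L\mathbf 1_0)(0)\le1$. The lower bound is Proposition 4.1(a). This proves Theorem 5.2, and Corollary 5.3 follows from it and Theorem 5.1. ∎
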